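# One Sparsity Pattern for the Whole Regularization Path of Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Newton methods for entropic-regularized optimal transport (OT) keep a small part of the Hessian matrix, and select that part again whenever the regularization parameter $\eta$ changes. This article asks how many entries are needed if the selection is made once for all $\eta$. First, we prove that for every $n\times n$ problem, the entrywise supremum of the Sinkhorn plans over all $\eta>0$ has total mass $O(\log^3 n)$. One fixed pattern therefore approximates all the Hessians in operator norm, with only a polylogarithmic overhead. Second, we show that the exponent 3 is optimal, by embedding a discrete Hilbert transform in an ordinary two-marginal problem. Third, we show that relative approximation has a polynomial price. For a shift $\lambda\in[n^{-2},n^{-1}]$ and values of $\eta$ spanning a factor $e^R$, $R\ge2$, the worst-case pattern size is $\min\{\sqrt{nR/\lambda},1/\lambda\}$ up to logarithmic factors, although $O(n)$ entries suffice for each single $\eta$.

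## 1 Introduction

Entropic regularization is a standard way of making large OT problems tractable [6]. Let $a\in\mathbb R^n$ and $b\in\mathbb R^m$ be positive probability vectors with $n\ge m\ge2$, and let $\Pi(a,b)$ be the set of nonnegative matrices with these marginals. For a cost matrix $M$ and $\eta>0$, the Sinkhorn plan is

$$T(\eta)=\operatorname*{argmin}_{T\in\Pi(a,b)}\ \langle T,M\rangle+\eta\,\mathrm{KL}(T\,\|\,ab^T).$$

We call $\eta\mapsto T(\eta)$ the *regularization path*. At the optimum, the dual problem has Hessian $H(\eta)=\eta^{-1}A(T(\eta))$, where

$$A(T)=\begin{bmatrix}\mathbf{diag}(T\mathbf 1_m)&T\\T^T&\mathbf{diag}(T^T\mathbf 1_n)\end{bmatrix}.$$

The safe and sparse Newton method (SSNS) of Tang and Qiu [20] deletes small off-diagonal entries of the Hessian, bounds the resulting error in operator norm, and solves a shifted linear system. Their Appendix A.3 solves one problem at a series of values of $\eta$, and explains the run times by the Hessian becoming sparser as $\eta$ decreases.

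Sparser patterns need not be nested, however. An entry that is negligible at one value of $\eta$ can dominate its row at a smaller value and then disappear again. This raises a question that, to our knowledge, has not been studied: *how many entries ever matter along the path?* It concerns any method that visits many values of $\eta$, since a fixed pattern lets the storage layout and the symbolic factorization be reused.

**Contribution** We answer the question as follows.

1. At most $O(\theta^{-1}\log^3n)$ entries ever exceed a threshold $\theta$, whatever the costs and marginals. The corresponding bound for a single plan is $\theta^{-1}$.
2. The exponent 3 cannot be lowered.
3. One sparse matrix of multipliers gives the operator-norm guarantee of [20] for all $\eta$ simultaneously.
4. For relative approximation of the shifted Hessian, we give upper and lower bounds that agree up to logarithmic factors.

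## 2 Background and Related Work

**Notation** We write $\mathrm{KL}(P\|Q)=\sum P_{ij}\log(P_{ij}/Q_{ij})$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_1$ is the sum of absolute entries, and $\circ$ is the entrywise product. The letters $c,C$ denote positive absolute constants unless stated otherwise. We keep all $n+m$ dual variables. The Hessian in [20] omits one of them, and our upper bounds pass to that principal submatrix.

**The main objective** Let $\Lambda\subseteq(0,\infty)$ be an interval of logarithmic length $R=\log(\sup\Lambda/\inf\Lambda)$, possibly infinite. Define the *envelope* of the path and its mass by

$$\bar T_{ij}=\sup_{\eta\in\Lambda}T_{ij}(\eta),\qquad E=\sum_{i,j}\bar T_{ij}.$$

Thus $E$ is the smallest number for which some probability matrix $Q$ satisfies $T(\eta)\le EQ$ throughout $\Lambda$. In coding theory such a quantity is called a Shtarkov sum [17]. We also put $\mathcal I=\sup_\eta\mathrm{KL}(T(\eta)\|ab^T)$. This is a supremum of mutual informations, so $\mathcal I\le\log m$.

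**Sparse methods for OT** Sparse Newton and quasi-Newton methods [19, 20, 23] and truncated Sinkhorn methods [16, 25] choose their patterns from the current iterate. Annealing methods [16, 8] track the regularization path. So does the sparse proximal Newton method of [12], whose exact outer iterates would be $T(\eta/k)$. The closest use of an envelope is importance sparsification [9], which samples according to the bound $T_{ij}\le\sqrt{a_ib_j}$. That bound is available in advance, but its mass can be $\sqrt{nm}$.

**The regularization path** Its behavior as $\eta\to0$ is analyzed in [4, 24]. For quadratic regularization, the support of the plan need not be monotone [7]. These results do not count the entries used along the way.

**Tools** For a single matrix, entrywise sampling is classical [1], and $O(n)$ entries suffice for a constant-factor spectral approximation [2]. We use leverage score sampling [18] with a shift, as in [3]. Our upper bounds combine Csiszár's Pythagorean inequality [5], Rademacher–Menshov chaining [14, 10], and the Cauchy–Schwarz estimate familiar from thermodynamic length [15]. The main lower bound draws on Menshov's use of the Hilbert transform [10], Petermichl's dyadic model of that transform [13], Tellegen's identity for electrical networks [21], and the separation of scales used for composite materials [11].

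## 3 The Proposed Algorithm

The construction has two parts: a bound on the envelope, and a sampling step that is performed once. All proofs are in Appendix A.

### 3.1 Bounding the envelope

**Theorem 1** (Maximal inequality). *For all $M,a,b$ and every interval $\Lambda$, including $(0,\infty)$,*

$$E\le\Big(1+(1+\lceil\log_2nm\rceil)\sqrt{\mathcal I}\Big)^2=O(\log m\,\log^2n).$$

*If $R<\infty$, then also $E\le1+\frac12\sqrt{\mathcal IR}$.*

In particular, the union over $\eta\in\Lambda$ of the thresholded patterns $\{(i,j):T_{ij}(\eta)\ge\theta\}$ has at most $E/\theta$ elements. The reason is that every movement along the path consumes entropy, and only $\log m$ of it is available.

### 3.2 Sparsifying the Hessian once

**Algorithm 1** Fixed multipliers for the whole path.

**Input:** Scores $w_{ij}\ge0$, oversampling factor $s>0$
**Output:** Sparse matrix $S$, used for every $\eta\in\Lambda$

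1. Set $p_{ij}=\min\{1,\ sw_{ij}+1/(nm)\}$.
2. Independently, set $S_{ij}=1/p_{ij}$ with probability $p_{ij}$, and $S_{ij}=0$ otherwise.

Let $H_S(\eta)$ be obtained from $H(\eta)$ by replacing $T(\eta)$ with $S\circ T(\eta)$ in the off-diagonal blocks. As in SSNS, the diagonal is retained.

**Theorem 2** (Absolute error). *Let $r$ be the largest entry of $a$ and $b$, and let $0<\delta\le r$. Run Algorithm 1 with $w=\bar T$ and $s=Cr\delta^{-2}\log(n/\delta)$. With probability at least $1/2$, the matrix $S$ has $O(sE)$ nonzero entries and*

$$\|H(\eta)-H_S(\eta)\|\le\eta^{-1}\delta\qquad\text{for all }\eta\in\Lambda.$$

For $n=m$, uniform marginals and $\delta=\varepsilon/n$, this uses $O(n\varepsilon^{-2}\log^3n\,\log(n/\varepsilon))$ entries for the entire path.

To precondition a shifted Newton system, it is more useful to control the relative error. For $0<\lambda\le1$, put $A_\lambda(T)=A(T)+\lambda I$, which corresponds to shifting the Hessian by $\lambda/\eta$. With $q_{ij}=e_i+e_{n+j}$, define the leverage scores

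$$\ell_{ij}(\eta)=T_{ij}(\eta)\,q_{ij}^TA_\lambda(T(\eta))^{-1}q_{ij}.$$

**Theorem 3** (Relative error). *Let $0<\varepsilon<1$. Run Algorithm 1 with $w_{ij}=\sup_{\eta\in\Lambda}\ell_{ij}(\eta)$ and $s=C\varepsilon^{-2}\log(n/(\varepsilon\lambda))$. With probability at least $1/2$, the matrix $S$ has*

$$O\Big(s\cdot\min\big\{n+\sqrt{n\mathcal IR/\lambda},\ E/\lambda\big\}\Big)$$

*nonzero entries, where the first option is omitted if $R=\infty$, and for all $\eta\in\Lambda$,*

$$(1-\varepsilon)A_\lambda(T(\eta))\preceq A_\lambda(S\circ T(\eta))\preceq(1+\varepsilon)A_\lambda(T(\eta)).$$

The matrix $A_\lambda(S\circ T)$ is positive definite for every $T\ge0$, so it is safe in the sense of [20]. The same $S$ also works near the path. If every entry of $T$ is within a factor $e^{\pm\rho}$ of $T(\eta)$, then the last display holds at $T$ with constants $(1\pm\varepsilon)e^{\pm2\rho}$.

## 4 Theoretical Guarantees on Optimality

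When $\eta$ ranges over a factor polynomial in $n$, Theorem 1 gives $E=O(\log n)$. One might expect the two further logarithms in the general bound to be artifacts of chaining. Both are necessary.

**Theorem 4** (The exponent 3 is optimal). *Let $\Lambda=(0,\infty)$. For every sufficiently large $n$, there are a problem with at most $n$ rows and at most $n$ columns, and a threshold $\theta>0$, such that*

$$E\ \ge\ \theta\cdot\#\{(i,j):\bar T_{ij}\ge\theta\}\ \ge\ \frac{c\log^3n}{(\log\log n)^{10}}.$$

The proof sends a moving step function through a discrete Hilbert transform with $K$ scales. The output has a peak of height about $K$, which visits a constant fraction of all locations. One unit of entropy then lets about $K^2$ units of mass each concentrate briefly on a previously unused entry. The process can be repeated until about $K$ units of entropy per unit of mass have been spent. The main difficulty is to implement the transform using only row and column constraints.

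The next result shows that the polynomial factors in Theorem 3 are also necessary. It allows arbitrary values on the pattern, chosen separately for each $\eta$.

**Theorem 5** (The price of relative error). *For every $\kappa\ge1$ there is $c_\kappa>0$ with the following property. Let $n\ge2$, $n^{-2}\le\lambda\le n^{-1}$ and $2\le R<\infty$. There are a problem with at most $n$ rows and at most $n$ columns, and an interval $\Lambda$ of logarithmic length $R$, for which the following holds. If a set $\Omega$ of matrix positions supports, for every $\eta\in\Lambda$, a symmetric matrix $B_\eta$ with*

$$A_\lambda(T(\eta))\preceq B_\eta\preceq\kappa A_\lambda(T(\eta)),$$

*then $|\Omega|\ge c_\kappa\min\{\sqrt{nR/\lambda},\ 1/(\lambda\log n)\}$.*

For example, take $\lambda=n^{-2}$. Up to logarithmic factors, the worst-case pattern size is $n$ for one value of $\eta$, $n^{3/2}$ for a range of ratio $e^2$, and $n^2$ for the whole path.

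## 5 Examples

Three explicit examples put the bounds in context. In each, $n=m$ and the marginals are uniform.

- **Cyclic cost.** Let $M_{ij}=((i-j)\bmod n)/n$. Each row of $nT(\eta)$ is a truncated geometric distribution. At $\eta=k/n$, the offset $k\ge1$ has probability at least $e^{-1}(1-e^{-1/k})\ge1/(e(k+1))$. Hence $E\ge c\log n$ on $\Lambda=[1/n,1]$, matching the second bound of Theorem 1.
- **Zero cost.** Here $T=\mathbf 1\mathbf 1^T/n^2$. If $\|X-T\|\le\varepsilon/n$ with $\varepsilon\le1/2$, then the entries of $X$ sum to at least $1/2$, while $\|X\|_F\le1/n+\varepsilon/\sqrt n$. By Cauchy–Schwarz, $X$ has at least $c\min\{n^2,n/\varepsilon^2\}$ nonzero entries. Thus Theorem 2 is within logarithmic factors of what one value of $\eta$ can require.
- **Two parameters.** The costs $M^{(k)}_{ij}=-\cos(2\pi(i-j-k)/n)$ lie in the span of two fixed matrices. As $\eta\to0$, their plans tend to the $n$ cyclic shifts, so their joint envelope has mass $n$. Theorem 1 therefore has no analogue for two-dimensional families of costs.

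## 6 Conclusion

In the worst case, the envelope of the regularization path has mass $(\log n)^{3-o(1)}$. As a result, the operator-norm approximation used by SSNS can be made uniform in $\eta$ at polylogarithmic cost. Relative approximation cannot, and its cost depends polynomially on the shift and on the logarithmic range of $\eta$.

**Limitations** The scores in Algorithm 1 depend on the path, so the results establish the existence and size of a fixed pattern rather than a faster first solve. They do not cover iterates far from the path, and no numerical experiments are reported. Powers of $\log\log n$ separate Theorems 1 and 4, and powers of $\log n$ separate Theorems 3 and 5. Both lower bounds use nonuniform marginals.

## A Proof of Theorems

Symbols introduced within a proof are local to its subsection.

### A.1 Proof of Theorem 1

Write $T_t=T(1/t)$, $T_0=ab^T$ and $\mathcal I(t)=\mathrm{KL}(T_t\|ab^T)$. These are smooth in $t\ge0$ by the implicit function theorem. A dot denotes differentiation with respect to $\log t$.

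**Lemma 6.** *For $0\le t\le t'$, we have $\mathrm{KL}(T_{t'}\|T_t)\le\mathcal I(t')-\mathcal I(t)$. Over an interval of logarithmic length $R<\infty$,*

$$\int\Big(\sum_{i,j}\dot T_{ij}^2/T_{ij}\Big)^{1/2}d\log t\le\sqrt{\mathcal IR}.\tag{1}$$

*Proof.* Put $C(t)=\langle M,T_t\rangle$. The matrix with entries $\log((T_t)_{ij}/a_ib_j)+tM_{ij}$ is the sum of a function of $i$ and a function of $j$. It therefore has the same inner product with all plans, which gives

$$\mathrm{KL}(T_{t'}\|T_t)=\mathcal I(t')-\mathcal I(t)+t\,(C(t')-C(t)).$$

Exchanging $t,t'$ and adding yields

$$\mathrm{KL}(T_{t'}\|T_t)+\mathrm{KL}(T_t\|T_{t'})=(t'-t)(C(t)-C(t')).$$

Thus $C$ is nonincreasing, and the first claim follows. Letting $t'\to t$ in the two identities gives $\mathcal I'=-tC'$ and $\sum(T'_{ij})^2/T_{ij}=-C'$. Hence $\sum\dot T_{ij}^2/T_{ij}=\dot{\mathcal I}$, and (1) follows by Cauchy–Schwarz. □

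Since $\sum\dot T_{ij}=0$, we have

$$E\le1+\int\sum(\dot T_{ij})_+\,d\log t=1+\frac12\int\sum|\dot T_{ij}|\,d\log t.$$

Cauchy–Schwarz and (1) now give the second bound of the theorem.

For the first bound, we may assume $\mathcal I>0$. Let $k=\lceil\log_2nm\rceil$, and choose $0=t_0<\dots<t_{2^k-1}$ with $\mathcal I(t_j)=j\mathcal I/2^k$. Take square roots entrywise. Squared Hellinger distance is at most KL divergence, so

$$\|\sqrt{T_{t'}}-\sqrt{T_t}\|_F^2\le\mathcal I(t')-\mathcal I(t)\qquad(t\le t').\tag{2}$$

For $0\le l<k$, define the matrix $D_l\ge0$ entrywise by

$$D_l^2=\sum_p\Big(\sqrt{T_{t_{(p+1)2^l}}}-\sqrt{T_{t_{p2^l}}}\Big)^2,$$

where $p\ge0$ and $(p+1)2^l<2^k$. By (2), $\|D_l\|_F\le\sqrt{\mathcal I}$.

Given $t$, let $t_j$ be the last grid point not exceeding it. The interval $[0,j]$ is a union of dyadic intervals of distinct lengths. Applying (2) to the remaining piece from $t_j$ to $t$, we obtain

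$$\sqrt{T_t}\le\sqrt{T_0}+\sum_{l<k}D_l+\sqrt{\mathcal I/2^k}\ \mathbf 1_n\mathbf 1_m^T.$$

The right side is independent of $t$, and its Frobenius norm is at most $1+(k+1)\sqrt{\mathcal I}$. □

### A.2 Proof of Theorems 2 and 3

We use the matrix Bernstein inequality [22, Theorem 1.6]. Suppose that $X_e$ are independent, centered $d_1\times d_2$ matrices with $\|X_e\|\le\beta$, and that $\|\sum\mathbb EX_eX_e^T\|$ and $\|\sum\mathbb EX_e^TX_e\|$ are at most $v$. Then

$$\mathbb P\Big(\Big\|\sum X_e\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2\beta x/3}\Big).$$

By Lemma 6 and Pinsker's inequality, the plans with $\eta\in\Lambda$ have a $\zeta$-net in $\|\cdot\|_1$ consisting of $O(1+\mathcal I/\zeta^2)$ such plans. Also, $S_{ij}\le nm$. By Markov's inequality, with probability at least $3/4$ the matrix $S$ has at most $4(1+s\sum w_{ij})$ nonzero entries. Below, $e=(i,j)$ indexes entries. Those with $p_e=1$ contribute no error.

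*Absolute error.* Fix a plan $T$ in the net, and let $X_e=(S_e-1)T_e\,e_ie_j^T$. We may take $\beta=1/s$ and $v=r/s$. Hence $\|S\circ T-T\|\le\delta/2$, except with probability $2n\exp(-s\delta^2/(10r))$.

Choose $\zeta=\delta/(4nm)$. For $C$ large enough, the bound holds on the whole net with probability at least $3/4$. Passing from the net to the path adds an error of at most $2nm\zeta=\delta/2$. Since $\eta\|H-H_S\|=\|T-S\circ T\|$, Theorem 2 follows.

*Relative error.* Write $A_\lambda=A_\lambda(T)$, and note that $A(T)=\sum T_eq_eq_e^T$. For

$$X_e=(S_e-1)T_eA_\lambda^{-1/2}q_eq_e^TA_\lambda^{-1/2},$$

we may take $\beta=v=1/s$. The same argument gives relative error $\varepsilon/2$ on a net of radius $\zeta=\varepsilon\lambda/(16nm)$. It extends to the path with error $\varepsilon$, because $\|A(X)\|\le2\|X\|_1$ and $A_\lambda\succeq\lambda I$.

It remains to bound $\sum w_e$. Since $\ell_e\le2T_e/\lambda$, this sum is at most $2E/\lambda$. For the other bound, put

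$$P_{ef}=\sqrt{T_eT_f}\,q_e^TA_\lambda^{-1}q_f,\qquad z_e=\dot T_e/T_e.$$

Then $0\preceq P\preceq I$, $P_{ee}=\ell_e$ and $\operatorname{tr}P\le2n$. In particular, $\sum_eP_{ef}^2\le\ell_f$. Differentiation gives $\dot\ell_e=z_e\ell_e-\sum_fz_fP_{ef}^2$, so

$$\sum_e(\dot\ell_e)_+\le\sum_e\ell_e|z_e|\le\Big(\sum_e\frac{\ell_e^2}{T_e}\Big)^{1/2}\Big(\sum_eT_ez_e^2\Big)^{1/2}\le2\sqrt{\frac n\lambda}\,\Big(\sum_eT_ez_e^2\Big)^{1/2}.$$

Integrating and using (1) yields $\sum w_e\le2n+2\sqrt{n\mathcal IR/\lambda}$. □

### A.3 Proof of Theorem 4

We use two elementary facts about the minimizer of $\mathrm{KL}(\cdot\|G)$ over $\Pi(a,b)$, where $G\ge0$.

- **Scaling.** If some plan has exactly the support of $G$, then the minimizer is the unique plan obtained by scaling the rows and columns of $G$.
- **Continuity.** In that case, if $G^{(k)}\to G$, then the minimizers converge. Indeed, KL is jointly lower semicontinuous, and $\mathrm{KL}(P\|G^{(k)})\to\mathrm{KL}(P\|G)$ for each $P$ supported within the support of $G$. Every limit point is therefore the unique minimizer for $G$.

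#### Step 1: From schedules to regularization paths

Fix a finite ordered set of times. Let $\mathcal V$ be the space of real sequences indexed by this set, with the norm

$$\|v\|=\max_t|v(t)|+\sum_t|v(t+1)-v(t)|.$$

Rows will be points of $\mathcal V$: the row $x$ has potential $x(t)$ at time $t$.

A *schedule* is a finite list of columns. Each column has a positive mass, finitely many distinct rows as its *options*, and a *bias* $h_x\in\mathcal V$ for each option $x$. At most one bias per column is nonconstant. At time $t$, the column divides its mass among its options in proportion to $\exp(x(t)+h_x(t))$.

If row $x$ receives mass $c_x(t)$, the *load* of the schedule is the $\mathcal V$-valued measure $\sum_xc_x\delta_x$. The schedule *realizes* a measure $F$ if $F$ differs from the load by a measure whose values are constant sequences. A schedule realizing $0$ therefore describes a sequence of plans with fixed marginals. We can take unions of schedules, multiply their masses by a positive number, or translate all their rows by an element of $\mathcal V$. The realized measures transform accordingly.

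**Lemma 7.** *Suppose that a schedule realizes $0$ and has total mass one. Let $n_0\ge2$ be an integer bounding its numbers of rows and columns, such that all biases have norm at most $\log n_0$. Put $D=n_0^5$, and split each row and column into $D$ equal parts.*

*There are integers $0\le k_{ij}(t)\le D$, and plans $P'(t)$ within $n_0^{-3}$ in $\|\cdot\|_1$ of the scheduled plans, with the following property. For any prescribed accuracy, one cost matrix on the split problem has a regularization path that approximates every $P'(t)$, with its entry $(i,j)$ spread evenly over $Dk_{ij}(t)$ positions of the corresponding block. In a column with constant biases, $k_{ij}=\lceil n_0^4e^{h_{ij}}\rceil$ for each option $i$.*

*Proof.* In each column, subtract from all biases the cumulative variation of the nonconstant bias, if there is one. This does not change the plans. The resulting weights $G_{ij}(t)=e^{h_{ij}(t)}$ are nonincreasing in $t$ and lie in $[1/n_0,n_0]$. Put $G_{ij}=0$ for non-options, and set $k_{ij}(t)=\lceil n_0^4G_{ij}(t)\rceil$.

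The scheduled plan $P$ at time $t$ is the scaling of $G(t)$. Let $P'$ be the scaling of $k(t)$ with the same marginals. By Pinsker's inequality and the cancellation of row and column factors,

$$\|P-P'\|_1^2\le\sum(P_{ij}-P'_{ij})\log\frac{P_{ij}}{P'_{ij}}=\sum(P_{ij}-P'_{ij})\log\frac{n_0^4G_{ij}}{k_{ij}}\le n_0^{-3}\|P-P'\|_1.$$

Number the cyclic diagonals of each $D\times D$ block from $1$ to $D$. Call an entry *alive* at time $t$ if its diagonal number is at most $k_{ij}(t)$. Spreading $P'(t)$ evenly over the alive entries gives the scaling of their indicator matrix.

Number the times from zero, and let $0<\vartheta<1$. Give an entry the cost $\vartheta^{t_*}$, where $t_*$ is the first time at which it is not alive, or cost zero if there is no such time. Since $k_{ij}$ is nonincreasing, the kernel $e^{-M/\eta}$ at $\eta=\vartheta^{t+1/2}$ tends to the indicator of the entries alive at time $t$ as $\vartheta\to0$. Continuity completes the proof. □

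Let $\sigma(u)=1/(1+e^{-u})$. A *link* from $x$ to $x+v$, of mass $\mu$ and bias $h$, is a column with these two options and respective biases $0$ and $h$. It realizes $\mu\sigma(v+h)(\delta_{x+v}-\delta_x)$.

For any nonzero $c,v\in\mathcal V$, we can realize $c(\delta_{x+v}-\delta_x)$ as follows. Divide the segment into $k=\lceil1+\|v\|\rceil$ equal steps. On each step, put a link of mass $4\|c\|$ and bias

$$\sigma^{-1}\Big(\frac12+\frac{c}{4\|c\|}\Big)-\frac vk.$$

We call this a *wire* with current $c$. Its biases have norm $O(1)$, and its total mass is at most

$$8\|c\|(1+\|v\|).\tag{3}$$

#### Step 2: A discrete Hilbert transform

Let $K$ be a large power of two, and set

$$d=3\log_2K,\qquad V=\lceil12\log K\rceil,\qquad\rho=K/V,\qquad L=K^{14}.$$

Take a ternary tree of depth $K$, with leaves numbered $1,\dots,3^K$ from left to right. Give a node $\nu$ the weight $\omega_\nu=3^{-\operatorname{depth}(\nu)}$.

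For a leaf $l$, let $f_l(j)=\mathbf 1\{l\le j\}-j/3^K$, where $j=1,\dots,3^K$. For any node $\nu$, let $f_\nu$ be the average of $f_l$ over its leaves. Define $g_{\rm root}=0$ and, for the children $\nu_1,\nu_2,\nu_3$ of $\nu$,

$$g_{\nu_i}=g_\nu+\frac{f_{\nu_{i-1}}-f_{\nu_{i+1}}}{\sqrt3},$$

with indices modulo 3. The $3\times3$ matrix in this formula annihilates constants and rotates their orthogonal complement. Therefore

$$\omega_\nu(g_\nu\otimes g_\nu-f_\nu\otimes f_\nu)=\sum_{i=1}^3\omega_{\nu_i}(g_{\nu_i}\otimes g_{\nu_i}-f_{\nu_i}\otimes f_{\nu_i}).\tag{4}$$

We have $|f_\nu|\le1$ and $|g_\nu|\le K$. Their variations are $O(1)$ and $O(K)$, respectively. Both vanish at $j=3^K$, and both are identically zero at the root. No leaf has $g_l\equiv0$, since $g_l$ changes when $j$ passes a sibling of $l$.

At $j=l$, each step from the root toward $l$ contributes $1/\sqrt3$ to $g_l(l)$ if it enters a middle child, and zero otherwise. For a uniform leaf, the number of middle steps has mean $K/3$ and is at most $K$. At least one fifth of the leaves therefore have at least $K/6$ middle steps. We call these leaves *good*. They satisfy

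$$g_l(l)\ge K/12.\tag{5}$$

The times of our schedule form $2^d=K^3$ consecutive *runs*, one for each $\epsilon\in\{\pm1\}^d$. Each run has times $j=1,\dots,3^K$. For a sequence $f$ indexed by $j$, let $f^p\in\mathcal V$ be the sequence $(\epsilon,j)\mapsto\epsilon_pf(j)$.

Attach to each node $\nu$ the following $2d$ pairs of elements of $\mathcal V$, called its *ports*:

$$(c_p,v_p)=(\omega_\nu\rho\,g_\nu^p,\ g_\nu^p/\rho),\qquad(c_{d+p},v_{d+p})=(-\omega_\nu f_\nu^p,\ f_\nu^p),\qquad1\le p\le d.$$

All ports satisfy $\|v_p\|=O(K^4)$ and $\|c_p\|=O(\omega_\nu K^5)$. By (4),

$$\sum_{\text{ports of }\nu}c_p\otimes v_p=\sum_{\text{ports of its children}}c_p\otimes v_p.\tag{6}$$

Give a node of height $k$ above the leaves the *scale* $s=L^{k+1}$, and define

$$F_\nu=\sum_{p=1}^{2d}\frac{c_p}{s}\,\mathbb E\big[\delta_{sZ_p+sv_p}-\delta_{sZ_p}\big],\qquad Z_p=\sum_{p'\ne p}\xi_{p'}v_{p'},$$

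where the $\xi_{p'}$ are independent and uniform on $\{0,1/L,\dots,1-1/L\}$. We will realize every $F_\nu$, working upward from the leaves. At the root, this gives a schedule realizing $0$.

#### Step 3: The leaves

Fix a leaf and write $\omega=\omega_\nu$. Let $X=\sum_{p\le2d}k_pv_p$, with $(k_p)$ uniform on $\{0,\dots,L-1\}^{2d}$. By telescoping,

$$F_\nu=\sum_pc_p\chi_p,\qquad\chi_p=\mathbb E[\delta_{X+v_p}-\delta_X].$$

We place the following columns at each of the $L^{2d}$ outcomes of $X$, multiplying the stated masses by $L^{-2d}$.

*Ports $p>d$.* Use $K^2$ parallel links from $X$ to $X+v_p$, each of mass $4\omega$. They take turns being active, each for $K$ consecutive runs. An inactive link has bias $-K$. Choose the bias of the active link so that it sends the fraction

$$\tfrac12-\tfrac14v_p-(K^2-1)\sigma(v_p-K)$$

to $X+v_p$. Since $|v_p|\le1$, this fraction lies in $[1/8,3/4]$. The active bias is thus a bounded, $O(1)$-Lipschitz function of $v_p$, and each link has a bias of norm $O(K)$. Together these links realize $-\omega v_p\chi_p=c_p\chi_p$. Their total mass over all $p>d$ is $4dK^2\omega$.

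*Ports $p\le d$.* For each $h\in K^{-12}\mathbb Z\cap[-2V,2V)$, use a *cube column* of mass $\omega\rho^2K^{-12}$. Its options are $X+y\cdot v$, where $y\in\{0,1\}^d$ and $y\cdot v=\sum_{p\le d}y_pv_p$. The option $y$ has constant bias $-h\sum_py_p$. These options are distinct, because $g_l\not\equiv0$ and all sign vectors occur as runs. The total mass of the cube columns is $4\omega K^2/V$.

Under the distribution $P_{h,y}$ of such a column, the $y_p$ are independent with means $\sigma(v_p-h)$. Write

$$\mathbb E\,\delta_{X+y\cdot v}=\mathbb E\,\delta_X+\sum_{p\le d}y_p\chi_p+\psi_y.$$

We treat these three terms in turn. The first contributes a constant load, since $\sum_yP_{h,y}=1$.

For the second, comparison of a Riemann sum with its integral gives, for $|u|\le V$,

$$K^{-12}\sum_h\sigma(u-h)=u+2V+e(u),\qquad|e(u)|+|e'(u)|=O(K^{-12}).$$

Here we used that $\sigma$ and $\sigma'$ have bounded variation, and that the integral equals $\log(1+e^{u+2V})-\log(1+e^{u-2V})$. Since $|v_p|\le V$ and $c_p=\omega\rho^2v_p$, the second term realizes

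$$\sum_{p\le d}\big(c_p+\omega\rho^2e(v_p)\big)\chi_p.$$

By (3), wires of total mass $O(d\omega\cdot K^2\cdot K^{-12}\cdot K^8)$ cancel the errors $e(v_p)$.

For the third term, move from $X$ to $X+y\cdot v$ one coordinate at a time. Each partial shift changes the uniform law of $(k_p)$ by at most $2d/L$ in $\ell_1$. Thus $\psi_y$ is a combination of measures $\delta_{x+v_p}-\delta_x$ whose coefficients have absolute sum at most $2d^2/L$. Moreover, $\|P_{h,y}\|=O(dK^4)$, and there are $K^3$ values of $y$. By (3), this term is canceled by wires of total mass

$$O\big(\omega K^2\cdot dK^7\cdot(d^2/L)\cdot K^4\big)=O(\omega d^3/K).$$

We have realized $F_\nu$ with $L^{O(d)}$ columns.

#### Step 4: Joining three children

Let $\nu$ have scale $s$, and suppose that the measures of its children have been realized. Index the $8d$ ports of $\nu$ and its children by $p$. Let $s_p\in\{s,s/L\}$ be the scale of the node owning port $p$, and put $\Gamma=\max_p\|v_p\|=O(K^4)$. Now take $\xi_p$ independent and uniform on $[0,1)$, and set

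$$Y=\sum_ps_p\xi_pv_p,\qquad Y_p=Y-s_p\xi_pv_p.$$

For each child, form a random translation $W$ from $Y$ as follows:

1. Delete the terms belonging to that child.
2. Round the variables $\xi_p$ of $\nu$ down to multiples of $L^{-2}$.
3. Round the variables of the two siblings down to multiples of $L^{-1}$.

There are $L^{8d}$ equally likely outcomes. For each one, take a copy of the child's schedule, translate it by $W$, and multiply its masses by $L^{-8d}$. This preserves the child's total mass.

Let $G$ be $F_\nu$ minus the measure realized by all these copies. Then

$$G=\sum_p\pm c_p\chi'_p,\qquad\chi'_p=\frac1{s_p}\mathbb E\big[\delta_{Y'_p+s_pv_p}-\delta_{Y'_p}\big].$$

For a port of $\nu$, the sign is positive and $Y'_p=sZ_p$. For a port of a child, the sign is negative and $Y'_p=W+(s/L)Z_p$. In both cases we obtain $Z_p$ by rounding the owner's variables down to multiples of $1/L$. This coupling gives

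$$\|Y'_p-Y_p\|\le8d\,s_p\Gamma/L.$$

Let $\phi:\mathcal V\to\mathbb R$ be smooth and 1-Lipschitz. Integrating in $\xi_p$ gives

$$\frac1{s_p}\mathbb E\big[\phi(Y_p+s_pv_p)-\phi(Y_p)\big]=\mathbb E\big[D\phi(Y)\big]v_p.$$

The integral of $\phi$ against $\chi'_p$ differs from this by at most $16d\Gamma/L$. The linear functional $\mathbb E[D\phi(Y)]$ is the same for all ports, so its contributions to $\int\phi\,dG$ cancel by (6). Therefore

$$\Big\|\int\phi\,dG\Big\|=O(\omega_\nu d^2K^9/L).\tag{7}$$

By mollification, (7) holds for every 1-Lipschitz $\phi$.

The values of $G$ lie in a space of dimension at most $8d$. Choose an Auerbach basis $(u_k)$ of this space, so that the basis vectors and their coordinate functionals all have norm one. Write $G=\sum_ku_kG_k$. Each $G_k$ is a real signed measure of total mass zero, supported on $L^{O(d)}$ points. Its total variation is $O(\omega_\nu dK^5/L)$, because $s_p\ge L$.

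By Kantorovich duality and (7), the negative part of $G_k$ can be transported to its positive part at cost $O(\omega_\nu d^2K^9/L)$. Replace each transported amount $\mu$ by a wire with current $\mu u_k$. By (3), this realizes $G$ with total mass $O(\omega_\nu d^3K^9/L)$. It uses $L^{O(d)}$ wires, each with $L^{O(K)}$ links. Adding them to the copies realizes $F_\nu$.

#### Step 5: Counting

The root schedule realizes $0$ and has $L^{O(dK)}$ rows and columns. Its biases have norm $O(K)$. The wires have total mass $o(1)$, so the whole schedule has mass $O(dK^2)$. Normalize this mass to one.

All cube columns have the same mass $\mu_0\ge L^{-O(dK)}$. We may therefore apply Lemma 7 with $n_0\ge1/\mu_0$ and $\log n_0=O(K\log^2K)$.

Consider a cube column that belongs to a good leaf $l$ and has $|h|\le V/24$. At time $(\epsilon,l)$, inequality (5) gives $\epsilon_pv_p\ge V/12$ for all $p\le d$. The column then sends a fraction at least

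$$1-de^{-V/24}\ge\tfrac12$$

of its mass to the option $y=(\mathbf 1+\epsilon)/2$. This is a different entry in each of the $K^3$ runs. The columns just described have total normalized mass at least

$$c\,\frac{K^2/V}{dK^2}\ge\frac{c}{\log^2K}.$$

In the plans $P'$ of Lemma 7, each of these entries takes a value in $[\mu_0/3,\mu_0]$ at its designated time. These values sum to at least $cK^3/\log^2K$.

Each value is spread over $Dk_{ij}$ positions. Cube biases are constant and have magnitude at most $2Vd=O(\log^2K)$, so the individual values at these positions fall into $O(\log^2K)$ dyadic classes. One class carries a total of at least $cK^3/\log^4K$. Let $\theta$ be half its lower endpoint, and choose the approximation in Lemma 7 to have entrywise error below $\theta$. Then

$$\theta\cdot\#\{(i,j):\bar T_{ij}\ge\theta\}\ge cK^3/\log^4K.$$

The resulting problem has at most $n_0^6=\exp(O(K\log^2K))$ rows and columns. Given $n$, we can thus choose $K$ of order $\log n/(\log\log n)^2$, which proves the theorem. □

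### A.4 Proof of Theorem 5

We construct a group of identical rows that moves through many columns, filling each one almost completely at some point of the path.

**Parameters.** Put $q=1/(n\lambda)\in[1,n]$ and $k=\lfloor n/2\rfloor$. Choose $g\ge1$ and then $C_\kappa$ sufficiently large, and finally $c'_\kappa>0$ sufficiently small, all depending only on $\kappa$. Set

$$J=10\big\lfloor c'_\kappa\min\{\sqrt{Rq},\,q/\log n\}\big\rfloor,\qquad L=\lceil C_\kappa(J/R+\log n)\rceil.$$

If $J<40$, the claimed bound follows from the diagonal entries of any $n\times n$ problem. Otherwise, these choices ensure that

$$LJ\le\frac q{8\kappa},\qquad L\ge\frac{2gJ}R,\qquad\frac2{e^g-1}+Je^{-L/4}\le\frac1{128\kappa^2}.\tag{8}$$

Let $w=1/(1+(L+1)(J-1))$ and $W=(J-1)w$. By (8), $w\ge1/(2LJ)\ge8\kappa k\lambda$.

**The instance.** There are $k$ *light rows* of mass $w/k$, and rows $u_0,\dots,u_L$ of mass $W$. There are $J$ *main columns* of mass $w$, and $L$ *chain columns* of mass $W$. Both sides have total mass one and at most $n$ members. With $\gamma=e^{-4g/L}$, the costs are as follows.

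- Chain column $p$ has cost zero from $u_{p-1}$ and $u_p$.
- Main column $j$ has cost zero from every light row, cost $-\gamma^j$ from $u_0$, and cost $\gamma^j$ from $u_L$.
- All other entries are forbidden for the moment.

A feasible plan with exactly this support exists. Hence the Sinkhorn plan is a scaling of the kernel and is continuous in $\eta$.

Suppose that $u_0$ sends $sW$ to the main columns. The marginals then force each chain column $p$ to receive $(1-s)W$ from $u_{p-1}$ and $sW$ from $u_p$, and force $u_L$ to send $(1-s)W$ to the main columns. The ratio of the scaling factors of $u_L$ and $u_0$ is therefore $e^{2\xi}$, where $\xi=\frac L2\log\frac s{1-s}$.

Put $y_j=\gamma^j/\eta$. For some $\zeta>0$, main column $j$ receives its mass from $u_0$, the light rows and $u_L$ in the proportions

$$e^{y_j-\xi}:\zeta:e^{\xi-y_j}.$$

The light shares $\pi_j=\zeta/(\zeta+2\cosh(y_j-\xi))$ sum to one. Comparing the masses sent by $u_0$ and $u_L$ gives $(2s-1)W=w\sum_j(1-\pi_j)\tanh(y_j-\xi)$. Hence

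$$\Big|(J-1)\tanh(\xi/L)-\sum_j\tanh(y_j-\xi)\Big|\le1.\tag{9}$$

Also, $y_{j-1}-y_j\ge g$ whenever $y_j\ge L/4$.

**Each of many columns is visited.** Fix an integer $r\in[0.8J,0.9J]$.

When $y_r=L/2$, we must have $\xi>y_r$. Otherwise the sum in (9) is at least

$$\sum_{i=1}^{r-1}\tanh i-(J-r)\ge2r-J-2.$$

Then $J\tanh(1/2)\ge0.6J-3$, which is false for $J\ge40$.

When $y_r=2L$, we must have $\xi<y_r$. Otherwise the sum is at most $r-1$, and $(J-1)\tanh2\le0.9J$, which is also false.

By continuity, there is a value $\eta_r$ at which $\xi=y_r\in[L/2,2L]$. By (8), all these values lie in an interval of logarithmic length

$$\log4+0.4\,gJ/L\le\log4+0.2R\le R.$$

At $\eta_r$, the spacing of the $y_j$ and (8) give

$$Q:=\sum_{j\ne r}e^{-|y_j-\xi|}\le\frac2{e^g-1}+Je^{-L/4}\le\frac1{128\kappa^2}.$$

The deficit $\epsilon=1-\pi_r$ equals $2/(\zeta+2)$. It also equals $\sum_{j\ne r}\pi_j\le\zeta Q$. Thus $\epsilon^2\le2Q$, so $\epsilon\le1/(8\kappa)$.

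**Each visit requires many entries.** Let $Z$ be the set of light rows that have no position in $\Omega$ with main column $r$, and put $z=|Z|/k$. Let $u,v$ be the indicator vectors of $Z$ and of column $r$ among the dual coordinates. Since $u^TB_{\eta_r}v=0$, the quadratic form of $B_{\eta_r}$ takes the same value at $u+v$ and $u-v$. With $A_\lambda=A_\lambda(T(\eta_r))$, it follows that

$$w\le(u+v)^TA_\lambda(u+v)\le\kappa\,(u-v)^TA_\lambda(u-v)\le\kappa\big(w(1-z+2\epsilon)+2k\lambda\big).$$

Therefore $1-z\ge1/(2\kappa)$.

Finally, give the forbidden entries a sufficiently large finite cost. By the continuity fact in Section A.3, the finitely many plans $T(\eta_r)$ change arbitrarily little. The same calculation then gives $1-z\ge1/(3\kappa)$ for every $r$. Summing over the at least $J/10$ visited columns yields

$$|\Omega|\ge\frac{Jk}{30\kappa}\ge c_\kappa\min\Big\{\sqrt{\frac{nR}\lambda},\ \frac1{\lambda\log n}\Big\}.\qquad\square$$
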